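\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}

\newcommand{\e}{\epsilon}
\newcommand{\lbd}{\lambda}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Whittle Index for the Cost of Age of Information: A Short Indexability Proof and the Limits of the Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Tang, Sun, Yang, and Zhou stated a closed-form Whittle index for a general non-decreasing cost of age of information (AoI), with Bernoulli packet generation, a one-packet buffer, and an unreliable channel. We show that this theorem is false as stated, so it cannot be proved at full strength. We then prove a corrected version from a single recursion. Under the summability condition that their formula already requires, the model is indexable for every non-decreasing cost, and the index is the least root of a monotone scalar equation. Their formula, interpolated linearly at non-integer thresholds, is exact if a packet is generated in every slot, or if the channel is reliable and the cost is concave. For every concave cost, it is a lower bound. It fails for an AoI violation cost whenever generation is random, and for the linear cost whenever both generation and channel are random. We obtain no general closed form outside the two exact cases.
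\end{abstract}

\section{Introduction}\label{sec:introduction}

Remote monitoring and control applications act on the most recent update that they have received. The age of information (AoI), introduced in \cite{Kaul2011}, measures how long ago that update was generated. When many users share one channel, keeping their AoI small is a restless bandit problem, and a standard heuristic serves the user with the largest Whittle index \cite{Whittle1988}. To use this heuristic, one must show that the index exists, a property called indexability, and then evaluate it.

For the average AoI, \cite{Kadota2018} carried out both steps with periodic packets and unreliable channels, and \cite{Hsu2018} did so with random packets, reliable channels, and no buffer. A one-packet buffer, which makes the state two-dimensional, was added for reliable channels in \cite{Jiang2018,Sun2020}. Buffers, random packets, and unreliable channels were combined in \cite{Sun2019}. That work left indexability open and derived an approximate index, which bounds the true index from below if the latter exists.

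For a general non-decreasing cost of AoI, \cite{Tripathi2019} found the index when a fresh packet is always available, and \cite{NinoMora2023} found it for random packets without a buffer. The buffered model was treated in \cite{Tang2022}, whose main result, Theorem~3, asserts an exact formula for all generation and error probabilities. Its proof posits a three-piece cost-to-go function with thresholds that are non-decreasing in the queuing delay. Indexability is then read off from the resulting threshold equations.

In this paper, we show that Theorem~3 of \cite{Tang2022} is false in general, and we give a simple proof of a corrected version. Instead of guessing the cost-to-go function, we work with the \textit{gain of one successful delivery}. This gain obeys a recursion that contains neither the average cost nor the thresholds. One induction on the recursion proves indexability for every non-decreasing cost that meets the summability condition in Section~\ref{sec:system}, including the case left open in \cite{Sun2019}. The same recursion shows that the formula of \cite{Tang2022}, interpolated linearly, is exact for deterministic generation and for concave costs on a reliable channel, and that it is a lower bound for all concave costs. Two examples show that the restrictions on exactness cannot be dropped.

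Several ingredients come from earlier work. Induction along value iteration is standard, as is the vanishing discount method \cite{Sennott1989}. For the linear cost, \cite{Jiang2018,Sun2019} observed that the value of an idle state depends only on its AoI, and \cite{Sun2019} obtained its bound by estimating increments of the cost-to-go function. Appendix~\ref{app:B} extends these two ideas to concave costs. The formula itself and the functions $\theta$, $\psi$, and $\omega$ are from \cite{Tang2022}, but we use none of that paper's results.

\section{System Model and Problem Formulation}\label{sec:system}

We use the model of \cite{Tang2022}. A base station serves at most one user equipment (UE) per slot and keeps only the newest packet of each UE. Whittle's relaxation replaces the service constraint by a charge $m\geq0$ per transmission, which leaves one problem per UE. We fix a UE with packet generation probability $\lbd\in(0,1]$ and transmission error probability $\e\in[0,1)$. All generations and errors are independent. We write
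\[
p=1-\e,\qquad q=1-\lbd,\qquad M=m/p .
\]

The state is $(a,d)$, where $a\geq1$ is the age of the newest packet and $a+d$, with $d\geq0$, is the AoI. Let $u\in\{0,1\}$ indicate a transmission and $\delta\in\{0,1\}$ its success, and put $d'=d(1-u\delta)$. The slot costs $v(a+d')+mu$, where $v$ is non-decreasing. The next state is $(1,a+d')$ with probability $\lbd$ and $(a+1,d')$ with probability $q$. The problem is to attain
\begin{align}\label{eq:problem}
J^{\ast}=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\E\big[v(a(t)+d'(t))+mu(t)\big].
\end{align}
Adding a constant to $v$ changes neither the optimal actions nor the index formula below, so we take $v\geq0$. We define
\[
\theta(h)=\sum_{k\geq0}\e^kv(h+k),\qquad
\psi(h)=\sum_{k\geq0}q^kv(h+k),\qquad
\omega(h)=\sum_{i,k\geq0}\e^iq^kv(h+1+i+k).
\]
These agree with the functions in \cite{Tang2022}. \textit{Throughout, we assume that $\omega$ is finite.} For $\e\neq q$, this is the assumption of \cite{Tang2022} that $\theta$ and $\psi$ are finite. For $\e=q$, it is needed for the formula of \cite{Tang2022} to be defined.

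\section{Index Policies}\label{sec:index}

In this section, we solve \eqref{eq:problem}, prove indexability, and then examine the closed form. The Bellman equation is
\begin{align}\label{eq:Bellman}
J^{\ast}+f(a,d)=\min\{\mu_0(a,d),\mu_1(a,d)\},
\end{align}
where the values of idling and of scheduling are
\begin{align*}
\mu_0(a,d)&=v(a+d)+\lbd f(1,a+d)+qf(a+1,d),\\
\mu_1(a,d)&=m+\e\mu_0(a,d)+p\mu_0(a,0).
\end{align*}
The gain of a delivery is $\Delta(a,d)=\mu_0(a,d)-\mu_0(a,0)$. Since $\mu_0-\mu_1=p(\Delta-M)$, idling is optimal exactly when $\Delta\leq M$. Moreover, \eqref{eq:Bellman} gives $f(a,d)-f(a,0)=g(\Delta(a,d))$, where
\[
g(z)=\min\{z,\,pM+\e z\}=z-p(z-M)^+ .
\]
The function $g$ is concave, has slopes in $[\e,1]$, and vanishes at $0$. Substituting back into $\mu_0$ yields
\begin{align}\label{eq:rec}
\Delta(a,d)=v(a+d)-v(a)+\lbd\big[g(\Delta(1,a+d))-g(\Delta(1,a))\big]+q\,g(\Delta(a+1,d)).
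\end{align}
For a discount factor $\beta\in(0,1)$, let $T_\beta\Delta$ be the right side of \eqref{eq:rec} with $g$ replaced by $\beta g$.

We call a function $\Delta$ \textit{regular} if $\Delta(a,0)=0$, $\Delta$ is non-decreasing in $d$, and $\Delta(a,d)\leq M+\theta(a+d)$. For a regular $\Delta$, we put
\[
F(h)=g(\Delta(1,h)),\qquad
W(h)=\sum_{k\geq0}q^k\big(v(h+k)+\lbd F(h+k)\big),\qquad
H(h)=W(h)-W(1).
\]
Since $F(h)\leq M+\e\theta(h+1)$, we have $W\leq\Phi+M<\infty$, where $\Phi=\psi+\lbd\e\omega$.

\begin{Theorem}\label{thm:1}
For every $M\geq0$, \eqref{eq:rec} has exactly one regular solution, namely the pointwise limit
\begin{align}\label{eq:limit}
\Delta_M=\lim_{\beta\uparrow1}\lim_{k\to\infty}T_\beta^k0 .
\end{align}
The minimum average cost is $J^{\ast}=\lbd W(1)$, and it is concave in $M$. The function $f(a,d)=H(a)+g(\Delta_M(a,d))$ solves \eqref{eq:Bellman} with gain $\Delta_M$. It is optimal to schedule exactly when $d>D_a$, where $D_a=\sup\{d:\Delta_M(a,d)\leq M\}\leq\infty$, and $a+D_a$ is non-decreasing in $a$.
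\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

From now on, optimal actions refer to this solution. Indexability follows without computing any threshold.

\begin{Theorem}\label{thm:2}
For $0\leq M\leq M'$, we have $0\leq\Delta_{M'}-\Delta_M\leq M'-M$. The model is indexable: idling is optimal in state $(a,d)$ if and only if $m\geq I(a,d)$, where the Whittle index is
\begin{align}\label{eq:index}
I(a,d)=p\min\{M\geq0:\Delta_M(a,d)=M\}<\infty .
\end{align}
\end{Theorem}
\begin{IEEEproof}
Let $\kappa=M'-M$, and let primes refer to the charge $M'$. Suppose that $\Delta$ and $\Delta'$ are regular, and that $\Gamma=\Delta'-\Delta$ is non-decreasing in $d$ and at most $\kappa$. Then $\Gamma\geq0$, because $\Gamma(a,0)=0$. The identity $y^+-(y-t)^+=\min\{y^+,t\}$, with $y=\Delta-M$ and $t=\kappa-\Gamma\geq0$, gives
\[
L:=g'(\Delta')-g(\Delta)=\min\{\Gamma+p(\Delta-M)^+,\ \e\Gamma+p\kappa\}.
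\]
Thus $L$ is non-decreasing in $d$ and lies in $[0,\kappa]$. It follows that
\[
(T'_\beta\Delta'-T_\beta\Delta)(a,d)=\beta\lbd\big[L(1,a+d)-L(1,a)\big]+\beta qL(a+1,d)
\]
is again non-decreasing in $d$ and at most $\kappa$. Regularity is also preserved (Appendix~\ref{app:A}). Starting from $\Delta=\Delta'=0$ and using \eqref{eq:limit}, we obtain the first claim.

Hence $\Delta_M(a,d)-M$ is continuous and non-increasing in $M$, and it is non-negative at $M=0$. It remains to see that it becomes negative. The function $\Delta_M/M$ is the regular solution for the cost $v/M$ with $M$ replaced by $1$. As $M\to\infty$, it stays pointwise bounded, and each of its limit points is a regular solution for the zero cost. By uniqueness, each limit point is zero. Therefore $\Delta_M(a,d)<M$ for large $M$.
\end{IEEEproof}

We next state the formula of \cite{Tang2022}. For integers $n\geq0$, let
\[
S(n)=\sum_{h=1}^{n}v(h),\qquad J_n=\lbd p\,\omega(n),\qquad M_n=nJ_n-S(n).
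\]
The number $J_n$ is a weighted average of $v(n+1),v(n+2),\ldots$, with weights independent of $n$. Hence $J_n\geq v(n+1)$, and both $J_n$ and $M_n$ are non-decreasing. From $\omega(h)=\theta(h+1)+q\omega(h+1)=\psi(h+1)+\e\omega(h+1)$ and $\psi(h)=v(h)+q\psi(h+1)$, we get
\begin{align}
\Phi(h+1)&=\omega(h)-\e q\,\omega(h+1)=p\,\omega(h)+\e\theta(h+1),\label{eq:id1}\\
\Phi(h+1)-\Phi(h)&=J_h-v(h).\label{eq:id2}
\end{align}
In this notation, \cite[Theorem~3]{Tang2022} claims that $I(a,d)$ equals
\begin{align}\label{eq:formula}
\hat I(a,d)=\begin{cases}
pM_d,&\text{if }a=1,\\
pM_D,&\text{if }2\leq a\leq D,\\
p\big(\Phi(a+d)-\Phi(a)\big),&\text{otherwise},
\end{cases}
\end{align}
where, by \eqref{eq:id1}, the equation given there for $D$ reads $R(D)=0$ with
\[
R(x)=\Phi(a+d)+S(a-1)-\Phi(x+1)-(a-1)J_x .
\]
This equation need not have an integer root, and \cite{Tang2022} does not define its terms at other points. We extend $\Phi(n)$, $J_n$, and $M_n$ linearly between consecutive integers. Then $R$ is continuous and non-increasing, and we take $D$ to be the least $x\geq0$ with $R(x)\leq0$. This is the least root whenever a root exists. The convention plays no role when $a=1$. As $I(a,0)=0$, we consider only $d\geq1$.

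\begin{Theorem}\label{thm:3}
The Whittle index $I$ and the formula $\hat I$ are related as follows.
\begin{enumerate}
\item[(i)] If $\lbd=1$, or if $\e=0$ and $v$ is concave, then $I=\hat I$.
\item[(ii)] If $v$ is concave, then $I\geq\hat I$ for all $\lbd$ and $\e$.
\item[(iii)] If $\lbd<1$, $v(1)=v(2)=0$, and $v(h)=1$ for $h\geq3$, then $I(1,1)<\hat I(1,1)$.
\item[(iv)] If $\lbd<1$, $\e>0$, and $v(h)=h$, then $I(1,2)>\hat I(1,2)$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:B} for (i) and (ii), and Section~\ref{sec:examples} for (iii) and (iv).
\end{IEEEproof}

Thus \eqref{eq:formula} holds for all admissible costs if and only if $\lbd=1$, and for all concave costs if and only if $\lbd=1$ or $\e=0$. For $\lbd=1$ and $a=1$, part (i) recovers the index of \cite{Tripathi2019}. For every parameter choice, Theorem~\ref{thm:2} shows that the policy serving a UE with the largest value of \eqref{eq:index} is well defined.

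\section{Counterexamples and Discussion}\label{sec:examples}

We first take the cost in Theorem~\ref{thm:3}(iii), an AoI violation function of the type simulated in \cite{Tang2022}. Let $M^\circ=\e/(\e+\lbd p)<1$, let $0\leq M\leq M^\circ$, and put $y=\e+qpM$. Then $y-M=(\e+\lbd p)(M^\circ-M)\geq0$. Define
\[
\Delta(1,1)=y,\qquad \Delta(1,d)=1+y\ \ (d\geq2),\qquad \Delta(2,d)=1\ \ (d\geq1),
\]
and $\Delta=0$ elsewhere. This function is regular, since $\theta(2)=\e/p$ and $\theta(h)=1/p\geq1+\e$ for $h\geq3$. It satisfies \eqref{eq:rec} for $a\geq2$ by inspection. For $a=1$, \eqref{eq:rec} requires
\[
y=\lbd\big[g(1+y)-g(y)\big]+qg(1)=\lbd\e+q(pM+\e),
\]
which holds. So $\Delta=\Delta_M$, and $\Delta_M(1,1)=M$ first occurs at $M^\circ$. Since $M_1=J_1=1-\lbd p$, we find
\[
I(1,1)=\frac{p\e}{\e+\lbd p},\qquad \hat I(1,1)=p(1-\lbd p)=I(1,1)+\frac{\lbd qp^3}{\e+\lbd p}.
\]
This proves (iii). For $\lbd=\e=1/2$, the true index is $1/3$ and the formula gives $3/8$.

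For $\e=0$, the failure can be seen without any Bellman equation. Here $\hat I(1,1)=q$ and $\hat I(1,d)=2$ for $d\geq2$. For $0<m<q$, the formula therefore sends every packet at once, at average cost $q^2+\lbd m$. Consider instead the policy that idles in $(1,1)$ and transmits in every other state with $d\geq1$. It pays the same AoI cost in every slot, because $v(2)=v(1)$. State $(1,1)$ occurs exactly when a fresh packet has just been delivered and another is generated. Its frequency $\pi$ thus solves $\pi=\lbd(\lbd-\pi)$. Packets are overwritten unsent at rate $\lbd\pi$, so this policy is cheaper by $m\lbd^3/(1+\lbd)$.

We next take $v(h)=h$ and $\e q>0$, and use three estimates from the appendices. With $c=1/\lbd+\e/p$, we have $J_h=h+c$ and $M_2=2c+1$. Suppose that idling is optimal in $(1,2)$ at $M=M_2$. Then $H(3)\leq2c+1$ by \eqref{eq:idle}, while \eqref{eq:key} gives $H(2)\geq c+1$. Hence
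\[
c\geq H(3)-H(2)=\sum_{k\geq0}q^k\big(1+\lbd[F(k+3)-F(k+2)]\big).
\]
By \eqref{eq:incr}, every increment of $\Delta$ in $d$ is at least $1/p$, so every bracket is at least $\e/p$. As $q>0$, this forces $F(h+1)-F(h)=\e/p$ for all $h\geq2$. Therefore $H(4)-H(2)=2c<M$, and so $\Delta(2,2)<M$ by \eqref{eq:idle}. Since $g$ has slope $1$ below $M$, we get $g(\Delta(2,3))-g(\Delta(2,2))>\e/p$. Now \eqref{eq:rec} yields
\[
\Delta(1,3)-\Delta(1,2)>1+\lbd\e/p+q\e/p=1/p .
\]
As $\e>0$, it follows that $F(3)-F(2)>\e/p$, a contradiction. Thus $I(1,2)>pM_2$, which proves (iv).

The two examples locate two gaps in \cite{Tang2022}. First, that paper takes $D_1\leq D_2\leq\cdots$ for granted, whereas the first example has $D_1=1$ and $D_2=0$ at $M=M^\circ$. Second, its cost-to-go function has the increments of $\e\theta$ from the threshold onward. This presumes that it remains optimal to retransmit after a failure. In the second example, a failure in $(1,2)$ can lead to $(2,2)$, where idling is strictly better at the claimed solution.

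\section{Conclusion}\label{sec:con}

The gain of a delivery satisfies one recursion, and an induction on it proves indexability for every non-decreasing cost with finite $\omega$. The closed form of \cite{Tang2022} is not the Whittle index in general. With linear interpolation, it is exact for deterministic generation and for concave costs on a reliable channel, and it is a lower bound for all concave costs. In the remaining cases, we determine the index only implicitly, through \eqref{eq:limit} and \eqref{eq:index}.

\appendices

\section{Proof for Theorem \ref{thm:1}}\label{app:A}

\textit{Properties of a regular solution.} Let $\Delta$ be any regular solution of \eqref{eq:rec}, and put $J=\lbd W(1)$. Since $\omega$ and $W$ are finite, $q^k\theta(h+k)$ and $q^kW(h+k)$ tend to zero as $k\to\infty$. Hence the remainder vanishes whenever we iterate in $a$ below. Iterating \eqref{eq:rec}, and using the definition of $W$, we get
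\begin{align}
\Delta(a,d)&=H(a+d)-H(a)-p\sum_{k\geq1}q^k\big(\Delta(a+k,d)-M\big)^+,\label{eq:unroll}\\
H(h)&=v(h)-J+\lbd F(h)+qH(h+1).\label{eq:H}
\end{align}
Let $\eta(h)\geq0$ be the minimum of $\Delta(a,d+1)-\Delta(a,d)$ over $a+d=h$. Since $g$ has slope at least $\e$, \eqref{eq:rec} gives $\eta(h)\geq v(h+1)-v(h)+\e\eta(h+1)$. Iterating,
\begin{align}\label{eq:incr}
\Delta(a,d+1)-\Delta(a,d)\geq\theta(a+d+1)-\theta(a+d).
\end{align}
Finally, for fixed $d$, \eqref{eq:rec} shows that $N(a)=(\Delta(a+1,d)-\Delta(a,d+1))^+$ satisfies $N(a)\leq qN(a+1)$. So $N=0$, that is,
\begin{align}\label{eq:older}
\Delta(a+1,d)\leq\Delta(a,d+1).
\end{align}
In particular, $a+D_a$ is non-decreasing.

\textit{Uniqueness.} Let $\Delta$ and $\tilde\Delta$ be regular solutions. Suppose first that both are at most $M$ on the states $(1,h)$. By \eqref{eq:older}, both are at most $M$ everywhere. Then \eqref{eq:unroll} gives $\Delta(a,d)=H(a+d)-H(a)$ and $F(h)=H(h+1)\leq M$, and \eqref{eq:H} becomes $H(h+1)-H(h)=J-v(h)$. As $H$ is monotone and bounded, $J=\lim_h v(h)$. Thus $v$ determines $H$, and $\Delta=\tilde\Delta$.

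Otherwise, one of the two solutions takes a value $z>M$ at some state $(1,h_0)$. Put $b=F-\tilde F$ and $b^{\ast}=\sup_hb(h)$. The function $b$ is bounded, because regularity and \eqref{eq:incr} place both $\Delta(1,h)$ and $\tilde\Delta(1,h)$ between $\theta(h+1)-\theta(1)$ and $\theta(h+1)+M$. Chord slopes of the concave function $g$ are non-increasing in both endpoints, so
\[
b(h)=s_h\big(\Delta(1,h)-\tilde\Delta(1,h)\big),\qquad 0\leq s_h\leq1,\qquad s_h\leq\sigma:=g(z)/z<1\ \text{ for }h\geq h_0 .
\]
Let $U(a,d)=W(a)+\Delta(a,d)-\tilde W(a)-\tilde\Delta(a,d)$. By \eqref{eq:rec}, for some $s\in[0,1]$ depending on $(a,d)$,
\[
U(a,d)=\lbd b(a+d)+q\big[sU(a+1,d)+(1-s)U(a+1,0)\big].
\]
Iterating gives $U\leq b^{\ast}$, and hence $U(1,h)\leq\lbd b(h+1)+qb^{\ast}$. Label the solutions so that $U(1,0)\geq0$. Then
\[
b(h)=s_h\big(U(1,h)-U(1,0)\big)\leq s_h\big(\lbd b(h+1)+qb^{\ast}\big).
\]
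If $b^{\ast}>0$, this gives $b(h)\leq\sigma b^{\ast}$ for $h\geq h_0$, and then $b(h)<b^{\ast}$ for the finitely many $h<h_0$ by downward induction. This contradicts the definition of $b^{\ast}$. So $b^{\ast}\leq0$ and $U\leq0$. In particular $U(1,0)=0$, so we may exchange the labels and conclude that $U=0$. Hence $\Delta=\tilde\Delta$.

\textit{Existence.} The map $T_\beta$ preserves regularity. It clearly preserves the value $0$ at $d=0$ and monotonicity in $d$, and with $h=a+d$ we have $T_\beta\Delta(a,d)\leq v(h)+M+\e\theta(h+1)=M+\theta(h)$.

Let $V_k$ be the optimal $\beta$-discounted cost over $k$ slots. It is non-decreasing in $k$ and concave in $M$. Put $\Delta^{(k)}=T_\beta^k0$ and $w_k(h)=v(h)+\beta\lbd g(\Delta^{(k)}(1,h))$. The computation leading to \eqref{eq:rec} shows by induction that $V_k(a,d)=V_k(a,0)+g(\Delta^{(k)}(a,d))$. Unrolling the states with $d=0$ gives
\begin{align}\label{eq:Vk}
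V_k(a,0)=\sum_{i=0}^{k-1}(\beta q)^i\big[w_{k-1-i}(a+i)+\beta\lbd V_{k-1-i}(1,0)\big]
\leq\Phi(a)+M+\frac{\beta\lbd}{1-\beta q}V_k(1,0),
\end{align}
where we used $w_k(h)\leq v(h)+\lbd(M+\e\theta(h+1))$. Since $\beta\lbd<1-\beta q$, taking $a=1$ bounds $V_k(1,0)$. Hence $V_k$ increases to a finite limit $V_\beta$. Therefore $g(\Delta^{(k)})$ converges, and so $\Delta^{(k)}$ converges to a regular fixed point of $T_\beta$. As $\beta\uparrow1$, these fixed points are pointwise bounded, and each of their limit points is a regular solution of \eqref{eq:rec}. Uniqueness now gives \eqref{eq:limit}.

\textit{Optimality.} By dominated convergence in \eqref{eq:Vk}, first in $k$ and then in $\beta$,
\[
(1-\beta)V_\beta(1,0)=(1-\beta q)\sum_{i\geq0}(\beta q)^i\lim_kw_k(1+i)\ \longrightarrow\ \lbd W(1)=J .
\]
So $J$ is concave in $M$. Since each $w_k$ is non-decreasing, \eqref{eq:Vk} also gives $V_\beta(a,d)\geq V_\beta(1,0)$. Every policy has discounted cost at least $V_\beta$. The Abelian inequality $\limsup_{\beta\uparrow1}(1-\beta)\sum_t\beta^tc_t\leq\limsup_T\frac1T\sum_{t<T}c_t$, valid for all $c_t\geq0$, then shows that every policy has average cost at least $J$.

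For the function $f$ in the theorem, \eqref{eq:rec} and \eqref{eq:H} give $\mu_0(a,d)=J+H(a)+\Delta(a,d)$, and hence $\min\{\mu_0,\mu_1\}=J+f$. Summing this identity along a policy that always takes a minimizing action, and using $f\geq0$, bounds its expected $T$-slot cost from $(a,d)$ by $TJ+f(a,d)$. Every such policy is therefore optimal, and $J^{\ast}=J$.

\section{Proof for Theorem \ref{thm:3}(i) and (ii)}\label{app:B}

\textit{The three cases as one equation.} Fix $(a,d)$ with $d\geq1$, and let $x^{\ast}$ be the least $x\geq0$ with $K(x)\leq0$, where
\[
K(x)=\sum_{h=a}^{a+d-1}\big(\max\{J_x,J_h\}-v(h)\big)-M_x .
\]
We claim that $\hat I(a,d)=pM_{x^{\ast}}$. Put $B=\Phi(a+d)-\Phi(a)\geq0$. By \eqref{eq:id2}, $K(x)=B-M_x$ on $[0,a]$. Also $K=R$ on $[a-1,a+d-1]$, since \eqref{eq:id2} gives this at the integers and both sides are affine in between. As $R(a+d-1)\leq0$, the point $x^{\ast}$ exists.

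Let $a\geq2$. If $R(a)>0$, then $x^{\ast}=D>a$. If $R(a)\leq0$, then $D\leq a$ and $M_{x^{\ast}}=B$, and $B=M_D$ in the boundary case $D=a$. For $a=1$, we have $R(d)=0$, so $x^{\ast}=D\leq d$ and $\Phi(x+1)$ is constant on $[D,d]$. So is $M_x$, because $0\leq M_n-M_{n-1}\leq n(J_n-v(n))=n(\Phi(n+1)-\Phi(n))$. This proves the claim.

\textit{Reduction to one dimension.} Put $j(h)=H(h+1)-H(h)+v(h)$. By \eqref{eq:H}, $j(h)=J^{\ast}+\lbd(H(h+1)-F(h))$, and \eqref{eq:unroll} gives $F(h)\leq\Delta(1,h)\leq H(h+1)$. By \eqref{eq:incr}, $F(h+1)-F(h)\geq\e(\theta(h+2)-\theta(h+1))$, so $W-\Phi$ is non-decreasing. With \eqref{eq:id2}, these facts give
\begin{align}\label{eq:jlower}
j(h)\geq\max\{J^{\ast},J_h\}.
\end{align}

Assume from now on that $\lbd=1$ or that $v$ is concave. If $v$ is concave, $T_\beta$ preserves the property that $\Delta$ is concave in $d$ and non-increasing in $a$. Indeed, $w(h)=v(h)+\beta\lbd g(\Delta(1,h))$ is then concave, and $T_\beta\Delta(a,d)=w(a+d)-w(a)+\beta qg(\Delta(a+1,d))$. By \eqref{eq:limit}, $\Delta=\Delta_M$ is non-increasing in $a$. In either case, the sum in \eqref{eq:unroll} vanishes when $\Delta(a,d)\leq M$. Thus
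\begin{align}\label{eq:idle}
\Delta(a,d)\leq M\iff H(a+d)-H(a)\leq M,\quad\text{and then }\Delta(a,d)=H(a+d)-H(a).
\end{align}
In particular, if $H(h+1)\leq M$, then $F(h)=H(h+1)$ and $j(h)=J^{\ast}$.

\textit{The lower bound.} Let $M=M_n$ for an integer $n\geq1$, and suppose that $J^{\ast}<J_n$. Then $j(n)>J^{\ast}$ by \eqref{eq:jlower}, so $H(n+1)>M$. Let $k\in\{1,\ldots,n\}$ be least with $H(k+1)>M$. Then $H(k)=(k-1)J^{\ast}-S(k-1)$. Also $F(k)\geq M$ by \eqref{eq:idle}, so \eqref{eq:H} gives $H(k)\geq v(k)-J^{\ast}+M$. Hence
\[
M\leq kJ^{\ast}-S(k)<\sum_{h=1}^{k}\big(J_n-v(h)\big)\leq M_n,
\]
a contradiction. So $J^{\ast}\geq J_n$ at $M=M_n$. By concavity of $J^{\ast}$, we have $J^{\ast}\geq J_x$ at $M=M_x$ for all real $x\geq1$. For $x<1$, we have $J_x\leq J_h$ for all $h\geq1$. Thus \eqref{eq:jlower} yields
\begin{align}\label{eq:key}
j(h)\geq\max\{J_x,J_h\}\quad\text{at }M=M_x,\ \text{for all }x\geq0,\ h\geq1 .
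\end{align}
Summing over $h$ gives $H(a+d)-H(a)-M_x\geq K(x)$. Every $M\in[0,M_{x^{\ast}})$ equals $M_x$ for some $x<x^{\ast}$, where $K(x)>0$. By \eqref{eq:idle}, idling is not optimal at such an $M$. Hence $I\geq\hat I$, which proves (ii) and half of (i).

\textit{Equality.} Under the hypotheses of (i), we also have $\e q=0$. Then $F(h)=g(H(h+1))$, by \eqref{eq:unroll} if $q=0$ and by \eqref{eq:idle} if $\e=0$. With $r=\lbd p$, \eqref{eq:H} gives
\[
H(h)\leq v(h)-J^{\ast}+rM+(1-r)H(h+1),
\]
with equality if $H(h+1)\geq M$. Moreover, \eqref{eq:id1} and \eqref{eq:id2} become $J_h=r\Phi(h+1)$ and $\Phi(h)=v(h)+(1-r)\Phi(h+1)$. So $Z=H-\Phi-M+J^{\ast}/r$ satisfies $Z(h)\leq(1-r)Z(h+1)$, with equality if $H(h+1)\geq M$. The function $Z$ is bounded, since $W-\Phi$ is non-decreasing and at most $M$. Iterating gives $Z\leq0$. As $H$ is non-decreasing, it also gives $Z(h)=Z(h+1)=0$, and so $j(h)=J_h$, whenever $H(h+1)\geq M$. Thus $j(h)\in\{J^{\ast},J_h\}$ for every $h$.

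Now let $M=M_x$ with $x\in[n-1,n]$ and $n\geq1$. From \eqref{eq:jlower} and $Z\leq0$,
\[
(n-1)J^{\ast}-S(n-1)\leq H(n)\leq\Phi(n)+M_x-J^{\ast}/r .
\]
The identity $M_x+S(n-1)+\Phi(n)=(n-1+1/r)J_x$ holds at $x=n-1$ and at $x=n$, and hence in between. Therefore $J^{\ast}\leq J_x$, and \eqref{eq:key} holds with equality. At $x=x^{\ast}$, we get $H(a+d)-H(a)-M=K(x^{\ast})\leq0$, so idling is optimal by \eqref{eq:idle}. Hence $I\leq\hat I$, which completes the proof of (i).

\begin{thebibliography}{11}

\bibitem{Kaul2011}
S.~Kaul, M.~Gruteser, V.~Rai, and J.~Kenney, ``Minimizing age of information in vehicular networks,'' in \emph{Proc. IEEE SECON}, 2011, pp. 350--358.

\bibitem{Whittle1988}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp. 287--298, 1988.

\bibitem{Kadota2018}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, pp. 2637--2650, 2018.

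\bibitem{Hsu2018}
Y.-P. Hsu, ``Age of information: Whittle index for scheduling stochastic arrivals,'' in \emph{Proc. IEEE ISIT}, 2018, pp. 2634--2638.

\bibitem{Jiang2018}
Z.~Jiang, B.~Krishnamachari, S.~Zhou, and Z.~Niu, ``Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels?'' in \emph{Proc. ITC 30}, 2018, pp. 144--152, arXiv:1803.08189.

\bibitem{Sun2020}
J.~Sun, Z.~Jiang, B.~Krishnamachari, S.~Zhou, and Z.~Niu, ``Closed-form Whittle's index-enabled random access for timely status update,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~3, pp. 1538--1551, 2020.

\bibitem{Sun2019}
J.~Sun, Z.~Jiang, S.~Zhou, and Z.~Niu, ``Optimizing information freshness in broadcast network with unreliable links and random arrivals: An approximate index policy,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2019, pp. 115--120, arXiv:1903.03723.

\bibitem{Tripathi2019}
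V.~Tripathi and E.~Modiano, ``A Whittle index approach to minimizing functions of age of information,'' in \emph{Proc. Allerton Conf.}, 2019, pp. 1160--1167, arXiv:1908.10438.

\bibitem{NinoMora2023}
J.~Ni\~no-Mora, ``Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis,'' \emph{Mathematics}, vol.~11, art. 4394, 2023, arXiv:2601.13130.

\bibitem{Tang2022}
Z.~Tang, Z.~Sun, N.~Yang, and X.~Zhou, ``Whittle index-based scheduling policy for minimizing the cost of age of information,'' \emph{IEEE Commun. Lett.}, vol.~26, no.~1, pp. 54--58, 2022. Statements are cited from arXiv:2109.05869.

\bibitem{Sennott1989}
L.~I. Sennott, ``Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs,'' \emph{Oper. Res.}, vol.~37, no.~4, pp. 626--633, 1989.

\end{thebibliography}

\end{document}
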